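# Total Positivity for Semi-Competing Risks Data: Sharp Bounds, and Stable Identification When the True Copula Is Analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** With semi-competing risks data, the distribution of the non-terminal event time is usually recovered through a parametric copula, and the estimate is inconsistent if the family is wrong. We replace the family by a shape restriction, total positivity, which holds for every shared frailty model and every positively correlated Gaussian copula. Under total positivity of order two and a smooth positive true density, we find the identified interval for the marginal survival probability in closed form. In nine Clayton settings it is at least five times shorter than the Peterson interval. Our main theorem uses total positivity of all orders. If the true copula is analytic in the open unit square and the true marginals are continuous and strictly decreasing, then every totally positive law that nearly fits the observable distribution, however irregular, is uniformly close to the truth over the follow-up period. For categorical covariates, this yields confidence bands with finite-sample coverage over all totally positive laws with a continuous terminal marginal. At totally positive truths covered by the main theorem the bands shrink to a point, regression coefficients are estimated consistently, and the copula family and the marginal regression model can be tested separately. We also give convergence rates, generally slower than root-$n$, for specific true copulas.

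## 1 Introduction

A patient who relapses can still be seen to die, but a patient who dies can no longer be seen to relapse. Data with this one-sided censoring are called *semi-competing risks* data (Fine et al., 2001). Write $T$ for the time of the non-terminal event and $D$ for the time of the terminal event. The data reveal the joint survival function $S(t,d)=\mathbb P(T>t,D>d)$ only on the wedge $t\le d$. The marginal $S_T(t)=S(t,0)$ lies outside the wedge. Without further assumptions it is confined only by the wide bounds of Peterson (1976).

The standard remedy is to write $S(t,d)=\mathbb C(S_T(t),S_D(d))$ and to take the copula $\mathbb C$ from a parametric family. Fine et al. (2001) used the Clayton family. Wang (2003), Lakhal et al. (2008) and Heuchenne et al. (2014) allowed other families, and Peng and Fine (2007) and Chen (2012) added regression models for the marginals. Sobhan and Acar (2026) let the parameter of an Archimedean family depend nonparametrically on a covariate. Arachchige et al. (2025) proposed a two-stage estimator that protects $S_D$ from a wrong copula. They point out that their estimator of $S_T$ is not protected, and they leave open how to tell a wrong copula from a wrong model for $S_T$.

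For ordinary competing risks, the parametric copula has been avoided by assuming other structure. Heckman and Honoré (1989) use multiplicative covariate effects. Shih et al. (2026) use exclusion restrictions to identify ratios of covariate effects. Tedesco (2026) identifies an unknown Archimedean generator from one excluded covariate. Slud and Rubinstein (1983) bound the marginal once the analyst supplies bounds on an unobservable hazard ratio.

In this article, we assume only a qualitative form of positive dependence, *total positivity* (Karlin, 1968). Its order-two version, TP$_2$, is the likelihood ratio dependence of Lehmann (1966). Its all-orders version, TP$_\infty$, is shared by the positively dependent members of all four families that Arachchige et al. (2025) present: Clayton, Frank, Gumbel and Gaussian. It requires no covariate, no symmetry and no model for either marginal. We obtain three results.

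First, when the true density is smooth and positive, TP$_2$ gives sharp closed-form bounds on $S_T$ (Theorem 1). The bounds show how far two TP$_2$ models that both fit the observable distribution can disagree.

Second, TP$_\infty$ removes the remaining ambiguity when the true copula is analytic and the true marginals are continuous and strictly decreasing (Theorem 2). No smoothness is asked of the competing laws, and the identification is stable under small errors on the wedge. Theorem 3 quantifies the stability: away from the edges for the four families above, and for $S_T$ itself under the Clayton and Frank families.

Third, for categorical covariates, a two-stage procedure gives confidence bands and separate tests of the copula family and the marginal model (Theorem 4). They are valid in finite samples for TP$_\infty$ laws with continuous $S_D$, and consistent under the conditions of Theorem 2. Within this setting, that answers the question of Arachchige et al. (2025).

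The main argument uses minors of $S$ in which only one corner entry is hidden. The sign of such a minor bounds the hidden entry, and the direction of the bound alternates with the order of the minor. We show that the bounds close up near the boundary of the known region, and then move that boundary.

Several ingredients are borrowed. The definition of TP$_2$ for general distributions follows Dümbgen and Mösching (2023). The choice of interpolation points is the maximal-volume principle (Schneider, 2010; Goreinov and Tyrtyshnikov, 2011). Balancing truncation against noise is familiar from analytic extrapolation (Demanet and Townsend, 2019). Intersecting a confidence region with a shape restriction follows Hengartner and Stark (1995). The nearest completion results we know concern covariance kernels, and rest on low rank or positive definiteness (Descary and Panaretos, 2019; Waghmare and Panaretos, 2022). We know of no earlier form of Theorem 1 or Theorem 2.

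Section 2 states the model, the identification results and the procedure. Section 3 evaluates the bounds numerically, and Section 4 discusses limitations. All proofs are in the Supplement.

## 2 Method

### 2.1 Totally positive model specification

Let $A$ be the administrative censoring time. We observe $C=D\wedge A$, $X=T\wedge C$, $\delta_D=1(D\le A)$, $\delta_T=1(T\le C)$ and covariates $\mathbf Z$. Until Section 2.3 we condition on one value of $\mathbf Z$ and omit it. Fix a horizon $\xi>0$. We use two assumptions on the true model.

- **(A1)** $A$ is independent of $(T,D)$, and $\mathbb P(X>\xi)>0$.
- **(A2)** $S_T$ and $S_D$ are continuous and strictly decreasing on $[0,\xi]$.

A *law* is any probability measure $Q$ on $(0,\infty]^2$. It may have atoms, singular parts or a cured fraction. Write $S^Q(t,d)=Q(T>t,D>d)$ and $S_T^Q(t)=S^Q(t,0)$. The true law is $P$, with $S=S^P=\mathbb C(S_T,S_D)$.

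Under (A1) the data identify $S_D$ on $[0,\xi]$. They therefore identify $S$ on the wedge $W=\{0\le t\le d\le \xi\}$, because
$$
S(t,d)=S_D(d)\,\frac{\mathbb P(X>t,\ C>d)}{\mathbb P(C>d)},\qquad (t,d)\in W. \tag{1}
$$
We measure the lack of fit of $Q$ by $\|Q-P\|_W=\sup_W|S^Q-S|$.

A law $Q$ is **TP$_r$** if
$$
\det\big[Q(I_i\times J_j)\big]_{i,j=1}^k\ \ge\ 0 \tag{2}
$$
for every $k\le r$ and all intervals $I_1<\dots<I_k$ and $J_1<\dots<J_k$. It is **TP$_\infty$** if this holds for every $r$. The property is preserved by nondecreasing transformations of the coordinates and by reversing both coordinates, so $P$ inherits it from its copula. By multilinearity, (2) holds if $Q$ has a density whose minors of order at most $r$ are nonnegative.

**Remark 1.** The following copulas are TP$_\infty$ and real analytic on $(0,1)^2$. Total positivity follows in each case from the Cauchy–Binet formula and the classical fact that $\det[e^{a_ib_j}]>0$ for increasing sequences $(a_i)$ and $(b_j)$.

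1. *Shared frailty copulas* (Oakes, 1989). Here $\mathbb C(u,v)=\int e^{-w\{\zeta(u)+\zeta(v)\}}\mu(\mathrm dw)$, where $\mu$ is any distribution on $(0,\infty)$ and $\zeta$ is the inverse of its Laplace transform. Gamma, logarithmic and positive stable frailties give the Clayton $(\alpha>0)$, Frank $(\alpha>0)$ and Gumbel $(\alpha>1)$ copulas.
2. *Gaussian copulas* with correlation $0<\alpha<1$. On the probit scale the density has the form $g(x)g(y)e^{\theta xy}$ with $\theta>0$.
3. *Bernstein approximations* of any TP$_\infty$ copula. Their density is $\sum_{i,j\le N}p_{ij}b_i(u)b_j(v)$, where $p_{ij}$ are the cell probabilities on the regular $N\times N$ grid and $b_i$ is the Beta$(i,N+1-i)$ density. These copulas need not be symmetric. They converge to the original copula, so analytic copulas are dense in the TP$_\infty$ class.

### 2.2 Identification

The following conditions concern the true law only. They are never imposed on a competing law $Q$.

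- **(C1)** $P$ has a positive, continuously differentiable density $f$ on $(0,\infty)^2$, and $S$ is twice continuously differentiable there.
- **(C2)** The copula $\mathbb C$ is real analytic on $(0,1)^2$.

Neither condition restricts behavior at the boundary, so the unbounded densities of the Gumbel and Gaussian copulas are allowed.

Under (C1), define
$$
m(s)=-\partial_2S(s,s),\qquad \lambda(s)=\frac{f(s,s)}{m(s)},\qquad \rho(s)=\partial_1\log f(s,s),
$$
where $\partial_j$ differentiates in the $j$th argument. The function $m$ is the subdensity of death without prior relapse. For $s<\xi$, all three functions are determined by $S$ on $W$. Put
$$
L(t)=S(t,t)+\int_0^t m(v)\Big[1-\lambda(v)\int_v^t e^{\int_v^s\rho}\,\mathrm ds\Big]_+\mathrm dv, \tag{3}
$$
$$
U(t)=S(t,t)+\int_0^t m(v)\,e^{-\int_v^t\lambda}\,\mathrm dv. \tag{4}
$$

**Theorem 1.** *Suppose that $P$ is TP$_2$ and satisfies (C1). For every $t\in(0,\xi)$,*
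$$
\big\{S_T^Q(t):\ Q\text{ is TP}_2,\ \|Q-P\|_W=0\big\}=[L(t),U(t)].
$$
*Every value is attained by a TP$_2$ law that generates the same observed data as $P$. One such law attains $L(t)$ for all $t$, and one attains $U(t)$ for all $t$. If $T$ and $D$ are independent, then $L=U$.*

Peterson's bounds replace the factors multiplying $m(v)$ in (3) and (4) by $0$ and $1$. The main theorem shows that the higher-order inequalities in (2) close the remaining gap.

**Theorem 2.** *Suppose that (A1), (A2) and (C2) hold. For every $\eta>0$ there are $r<\infty$ and $\varepsilon>0$ such that every TP$_r$ law $Q$ with $\|Q-P\|_W\le\varepsilon$ satisfies*
$$
\sup_{0\le t,d\le\xi}|S^Q(t,d)-S(t,d)|\le\eta .
$$
*In particular, any TP$_\infty$ law that generates the same observed data as $P$ has the same joint survival function on $[0,\xi]^2$, and hence the same $S_T$ on $[0,\xi]$.*

**Theorem 3.** *Suppose that (A1) and (A2) hold, and fix $\eta\in(0,\xi/2)$. In each case below there are $c,\sigma>0$, depending on $P$, $\xi$ and $\eta$, such that the bound holds for every TP$_\infty$ law $Q$.*

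*(a) If $\mathbb C$ is a Clayton, Frank, Gumbel or Gaussian copula with parameter as in Remark 1, then*
$$
\sup_{t\le\xi-\eta,\ \eta\le d\le\xi}|S^Q(t,d)-S(t,d)|\le c\,\|Q-P\|_W^{\sigma}.
$$
*If $\mathbb C$ is a polynomial, such as the independence copula, this holds with $\sigma=1$.*

*(b) If $\mathbb C$ is a Clayton or Frank copula with $\alpha>0$, and $\mathbb P(D\le t)=O\{\mathbb P(T\le t)\}$ as $t\downarrow0$, then*
$$
\sup_{t\le\xi-\eta}|S_T^Q(t)-S_T(t)|\le c\exp\Big\{-\sigma\sqrt{\log(1/\|Q-P\|_W)}\Big\}.
$$

Exact identification in Theorem 2 needs both the passage to all orders and some regularity of the truth.

**Proposition 1.** *(a) Suppose that (A1) and (A2) hold and that $\mathbb C$ is Gaussian with $0<\alpha<1$. For each finite $r$, some TP$_r$ law generates the same observed data as $P$ but has a different $S_T$ on $[0,\xi]$.*

*(b) The densities $2e^{-2\max(t,d)}$ and $2e^{-2d}1(t<d+1/2)$ on $(0,\infty)^2$ are both TP$_\infty$. They generate the same observed data and have different marginals $S_T$.*

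**Remark 2.** If the competing copulas were also required to be analytic, identification would follow from analytic continuation alone. That identification does not support inference, for the reason given by Bahadur and Savage (1956). Every copula with a density is a total variation limit of its Bernstein approximations. A band with a given finite-sample coverage over all analytic copulas therefore has that coverage over all copulas with a density, including the alternatives constructed for Proposition 1(a). In Theorem 2 it is total positivity that makes the continuation stable.

### 2.3 The two-stage estimation procedure

Let $\mathbf Z$ take values in a finite set $\mathcal Z\subset\mathbb R^p$ that is not contained in an affine hyperplane. We condition on the covariates, so that stratum $z$ contains $n_z$ independent and identically distributed subjects with law $P_z$. The copula may differ between strata. Fix a level $\gamma\in(0,1)$.

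#### 2.3.1 The first stage estimation on the wedge

In stratum $z$, let $\widehat Y_z(t,d)$ be the fraction of subjects with $X>t$ and $C>d$. Let $\widehat\Lambda_z$ be the Nelson–Aalen estimator for $D$. Following (1), set
$$
\widehat S_z(t,d)=e^{-\widehat\Lambda_z(d)}\frac{\widehat Y_z(t,d)}{\widehat Y_z(0,d)},\qquad
r_z=\frac{6}{\widehat Y_z(0,\xi)}\Bigg\{\frac2{n_z}+\sqrt{\frac{\log(4|\mathcal Z|n_z^2/\gamma)}{2n_z}}\Bigg\},
$$
with $0/0=0$ and $6/0=\infty$.

#### 2.3.2 The second stage extension from the wedge

Let $\mathcal R_z$ be the set of TP$_\infty$ laws $Q$ with $\sup_W|S^Q-\widehat S_z|\le r_z$. The confidence band for $S(\cdot,\cdot\mid z)$ is the envelope of $\{S^Q:Q\in\mathcal R_z\}$, and its section at $d=0$ is the band for $S_T(\cdot\mid z)$. As a point estimate, take any TP$_\infty$ law $\widehat Q_z$ that minimizes $\sup_W|S^Q-\widehat S_z|$ to within $1/n_z$.

The model of Arachchige et al. (2025) contains two hypotheses that we wish to separate.

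- $\mathcal H_T$: for some $\boldsymbol\beta_T$ and nondecreasing $R_T$, we have $S_T(t\mid z)=\exp[-G_T\{R_T(t)e^{\boldsymbol\beta_T^{\mathsf T}z}\}]$ for all $t\le\xi$ and all $z$. Here $G_T$ is a given bijection of $[0,\infty)$ with a continuous positive derivative.
- $\mathcal H_{\mathbb C}$: in each stratum, $S=\mathbb C(S_T,S_D;\alpha_z)$ on $[0,\xi]^2$ for some $\alpha_z$ in a given compact set. Here $\mathbb C(\cdot,\cdot;\alpha)$ is a given copula family, continuous in $\alpha$.

We reject a hypothesis if no element of $\prod_z\mathcal R_z$ satisfies it.

To estimate the regression parameters, put $\widehat\Gamma_z(t)=G_T^{-1}\{-\log S_T^{\widehat Q_z}(t)\}$, and fix $t_0\in(0,\xi)$ and $z_0\in\mathcal Z$. Let $\widehat{\boldsymbol\beta}_T$ be the slope in the least squares regression of $\log\widehat\Gamma_z(t_0)$ on $(1,z)$. Let $\widehat R_T=\widehat\Gamma_{z_0}\exp(-\widehat{\boldsymbol\beta}_T^{\mathsf T}z_0)$.

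### 2.4 Finite-sample and asymptotic properties

Write $n=\min_z n_z$. Convergence is in outer probability where measurability is at issue.

**Theorem 4.** *Suppose that in every stratum (A1) holds, $P_z$ is TP$_\infty$ and $S_D$ is continuous.*

*(a) For all sample sizes, $\mathbb P(P_z\in\mathcal R_z\text{ for all }z)\ge1-\gamma$. Hence the bands have simultaneous coverage at least $1-\gamma$. Each test has level $\gamma$, whether or not the other hypothesis is true.*

*(b) Suppose also that (A2) and (C2) hold in every stratum, and let $n\to\infty$. Then*
$$
\max_z\ \sup_{Q\in\mathcal R_z\cup\{\widehat Q_z\}}\ \sup_{[0,\xi]^2}|S^Q-S^{P_z}|\longrightarrow0\quad\text{in probability.}
$$
*Each test rejects with probability tending to one if its own hypothesis is false. If $\mathcal H_T$ is true, then $\widehat{\boldsymbol\beta}_T$ is consistent and $\widehat R_T$ is uniformly consistent on $[0,\xi]$.*

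*(c) If every stratum satisfies the conditions of Theorem 3(a), the bands have width $O_p\{(\log n/n)^{\sigma/2}\}$ on the region given there. Under the conditions of Theorem 3(b), the bands for $S_T$ on $[0,\xi-\eta]$ have width $O_p(e^{-\sigma'\sqrt{\log n}})$ for some $\sigma'>0$. If $\mathcal H_T$ also holds, $\widehat{\boldsymbol\beta}_T$ converges at a rate of the same form.*

Consistency of the point estimates uses only uniform consistency of $\widehat S_z$ on $W$. It therefore carries over to continuous covariates whenever such a first-stage estimator is available at $p+1$ affinely independent covariate values.

## 3 Numerical studies

We evaluate Theorem 1 for a Clayton copula with equal marginals, so that half of all non-terminal events are hidden by death. The identified set is unchanged by a common increasing change of time. On the scale $s=2S_T(t)^{-\alpha}-1$, we have $S(s,s')=\{(s+s')/2\}^{-1/\alpha}$ and
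$$
m(s)=\frac{s^{-1-1/\alpha}}{2\alpha},\qquad \lambda(s)=\frac{1+\alpha}{2\alpha s},\qquad \rho(s)=-\frac{1+2\alpha}{2\alpha s}.
$$
Let $w=S(t,t)^{1/2}$. This is the limit of the Kaplan–Meier estimator that treats death as independent censoring. For $\alpha\ne1$, integrating (3) and (4) gives
$$
U=w^2+\frac{w^2-w^{1+\alpha}}{\alpha-1},\qquad
L=\begin{cases}w-\alpha(1-w)^2/2,& w\ge\alpha/(1+\alpha),\\[2pt] w^2\{1+1/(2\alpha)\},&\text{otherwise.}\end{cases}
$$
Peterson's interval is $[w^2,(1+w^2)/2]$. Table 1 uses the three values of Kendall's $\tau=\alpha/(\alpha+2)$ studied by Arachchige et al. (2025).

| $\tau$ | True $S_T(t)$ | TP$_2$ interval | Peterson interval | Kaplan–Meier limit |
|---|---|---|---|---|
| 0.4 | 0.75 | [0.749, 0.754] | [0.610, 0.805] | 0.781 |
| 0.4 | 0.50 | [0.482, 0.520] | [0.351, 0.675] | 0.592 |
| 0.4 | 0.25 | [0.217, 0.284] | [0.158, 0.579] | 0.398 |
| 0.6 | 0.75 | [0.744, 0.759] | [0.644, 0.822] | 0.803 |
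| 0.6 | 0.50 | [0.473, 0.526] | [0.405, 0.703] | 0.637 |
| 0.6 | 0.25 | [0.232, 0.279] | [0.199, 0.599] | 0.446 |
| 0.8 | 0.75 | [0.735, 0.764] | [0.692, 0.846] | 0.832 |
| 0.8 | 0.50 | [0.487, 0.520] | [0.459, 0.729] | 0.677 |
| 0.8 | 0.25 | [0.244, 0.262] | [0.229, 0.615] | 0.479 |

*Table 1: Population identified sets for $S_T(t)$. They contain no sampling error.*

In every row the TP$_2$ interval is at least five times shorter than Peterson's, and it excludes the Kaplan–Meier limit. Under TP$_\infty$, Theorem 2 reduces each interval to the true value.

## 4 Conclusions

The positively dependent Clayton, Frank, Gumbel and Gaussian copulas share a qualitative property, and that property is enough to recover $S_T$ when any of them is true. The analyst need not know which family applies. In the settings of Table 1, order two already removes most of the ambiguity.

Our results concern what the data can determine, and several practical questions remain. The second stage is a nonconvex optimization problem, for which we give no algorithm. The radius $r_z$ is conservative, and the bands will be uninformative in small studies. The rates in Theorem 3 are upper bounds that we have not shown to be optimal, and we prove a rate for $S_T$ itself only under Clayton and Frank copulas. Negative dependence and Student $t$ copulas fall outside the model.

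---

# Supplement

Sections S1–S3 prove Theorems 1–3. Section S4 proves Proposition 1, and Section S5 proves Theorem 4.

## S1 Proof of Theorem 1

### S1.1 Validity of the bounds

Let $Q$ be TP$_2$ with $S^Q=S$ on $W$. Then $Q$ and $P$ agree on $(a,a']\times(b,b']$ whenever $a'\le b<b'\le\xi$. They also agree on $(a,\infty]\times(b,b']$ whenever $a\le b<b'\le\xi$.

Fix $0<\eta<t<\xi$ and a large integer $N$. Put $h=(t-\eta)/N$, $s_i=\eta+ih$ and $R_i=(s_{i-1},s_i]$. For a fixed $j\in\{1,\dots,N\}$, write
$$
q_i=Q(R_i\times R_j),\qquad g_i=Q\{(s_i,\infty]\times R_j\}.
$$
By (C1), all error terms below are uniform in $i$ and $j$ as $N\to\infty$. The values with index $j-1$ are determined by the wedge:
$$
q_{j-1}=h^2f(s_j,s_j)\{1+o(1)\},\qquad g_{j-1}=h\,m(s_j)\{1+o(1)\}.
$$

For $j\le i\le N$, apply (2) with the columns $R_j<(s_i,s_i+h']$, divide by $h'$, and let $h'\downarrow0$. The rows $R_{i-1}<R_i$ give
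$$
q_i\le q_{i-1}\frac{\int_{R_i}f(s,s_i)\,\mathrm ds}{\int_{R_{i-1}}f(s,s_i)\,\mathrm ds}=q_{i-1}e^{h\rho(s_i)+o(h)}. \tag{S1}
$$
The rows $R_i<(s_i,\infty]$ give $q_i\,m(s_i)\ge g_i\int_{R_i}f(s,s_i)\,\mathrm ds$. Since $q_i=g_{i-1}-g_i$, this implies
$$
g_i\le g_{i-1}e^{-h\lambda(s_i)+o(h)}. \tag{S2}
$$

Iterating (S2) bounds $g_N$ from above. Iterating (S1) in $g_N=g_{j-1}-\sum_{i=j}^Nq_i$, and using $g_N\ge0$, bounds it from below. We obtain
$$
\Big[1-\lambda(s_j)\int_{s_j}^te^{\int_{s_j}^s\rho}\,\mathrm ds\Big]_+-o(1)\ \le\ \frac{g_N}{h\,m(s_j)}\ \le\ e^{-\int_{s_j}^t\lambda}+o(1).
$$
The sum of $g_N$ over $j$ is $Q(T>t,\ \eta<D\le t)$. Let $N\to\infty$ and then $\eta\downarrow0$. Since $S_T^Q(t)=S(t,t)+Q(T>t,D\le t)$, we conclude that $L(t)\le S_T^Q(t)\le U(t)$.

### S1.2 Attainment

Let $M=-\partial_2S$, so that $M>0$ and $\partial_1M=-f$. Shrinking the intervals in (2) for $P$ shows that $\partial_1\log f(t,d)$ and $M(t,d)/f(t,d)$ are both nondecreasing in $d$. Hence
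$$
\kappa(s):=\partial_2\log(M/f)(s,s)\ge0,\qquad (\log\lambda)'=\rho+\lambda-\kappa. \tag{S3}
$$
For $\theta\in[0,1]$, define
$$
a(t)=\exp\int_1^t(\rho-\theta\kappa),\qquad \mathcal A(t)=\int_1^ta,\qquad \mathcal B(d)=\mathcal A(d)+\frac{a(d)}{\lambda(d)}.
$$
By (S3), $\mathcal B'=(1-\theta)\kappa a/\lambda\ge0$. Let $t(y)=\mathcal A^{-1}(y)$, with $t(y)=\infty$ when $y\ge\mathcal A(\infty)$.

Draw $(T,D)$ from $P$. If $T\le D$, set $Y=\mathcal A(T)$. Otherwise draw $Y$ uniformly from $(\mathcal A(D),\mathcal B(D))$. Let $Q_\theta$ be the law of $(t(Y),D)$. The new non-terminal time equals $T$ when $T\le D$ and exceeds $D$ otherwise. Thus $Q_\theta$ generates the same observed data as $P$.

The density of $(Y,D)$ is $f(t(y),d)/a(t(y))$ when $\mathcal A(0+)<y\le\mathcal A(d)$. It is $f(d,d)/a(d)$ when $\mathcal A(d)<y<\mathcal B(d)$. The two cases combine into
$$
\frac{f(d,d)}{a(d)}\cdot1\{y<\mathcal B(d)\}\cdot\exp\Big[-\int_{t(y)}^\infty1(s<d)\{\partial_1\log f(s,d)-\rho(s)+\theta\kappa(s)\}\,\mathrm ds\Big].
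$$
The second factor is a TP$_2$ function of $(y,d)$ because $\mathcal B$ is nondecreasing. In the third factor, the expression in braces is nonnegative and nondecreasing in $d$ for $d>s$. The whole integrand is therefore nondecreasing in $d$, so the third factor is TP$_2$. A product of TP$_2$ functions is TP$_2$, and $t(\cdot)$ is nondecreasing. Hence $Q_\theta$ is TP$_2$.

By construction,
$$
S_T^{Q_\theta}(t)=S(t,t)+\int_0^tm(v)\Big[1-\lambda(v)\frac{\mathcal A(t)-\mathcal A(v)}{a(v)}\Big]_+\mathrm dv .
$$
At $\theta=0$ this is $L(t)$. At $\theta=1$, (S3) shows that $a$ is proportional to $\lambda e^{-\int\lambda}$, and the expression becomes $U(t)$. It is continuous in $\theta$ by dominated convergence, so every intermediate value is attained. Under independence $\kappa=0$, so $Q_\theta$ does not depend on $\theta$ and $L=U$. ∎

## S2 Proof of Theorem 2

Change coordinates to $x=1-S_T(t)$ and $y=1-S_D(d)$, using the true marginals. By (A1) and (A2), this maps $(0,\xi)^2$ homeomorphically onto an open rectangle $\Omega\subset(0,1)^2$ and preserves the order on each axis. Write $H(x,y)=S(t,d)$ and $K(x,y)=S^Q(t,d)$. Then $H(x,y)=\mathbb C(1-x,1-y)$, which is analytic on all of $(0,1)^2$.

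### S2.1 Alternating bounds

Take nodes $x_1<\dots<x_k$ and $y_1<\dots<y_k$ such that $F=[H(x_i,y_j)]$ is invertible. The *skeleton approximation* of $H$ is
$$
H^{[k]}(x,y)=\sum_{i,j}H(x,y_j)(F^{-1})_{ji}H(x_i,y).
$$
Append to $F$ a last row at $x$ and a last column at $y$. By the Schur complement formula, the enlarged matrix has determinant
$$
\det F\cdot(H-H^{[k]})(x,y). \tag{S4}
$$

**Lemma S1.** *Let $x>x_k$ and $y<y_1$. Suppose that the entries of $F^{-1}$ are at most $1/\omega$ in modulus, where $0<\omega\le1$. Suppose also that $|K-H|\le\varepsilon$ at all points $(x_i,y_j)$, $(x,y_j)$ and $(x_i,y)$. If $Q$ is TP$_{k+1}$, then*
$$
(-1)^{k+1}(K-H)(x,y)\le|H-H^{[k]}|(x,y)+4k^4\varepsilon/\omega^2 .
$$

*Proof.* We may assume that $k^2\varepsilon\le\omega/2$, since otherwise the right side exceeds one. Let $\widetilde F=[K(x_i,y_j)]$. In spectral norm, $\|F^{-1}\|\le k/\omega$ and $\|\widetilde F-F\|\le k\varepsilon$. Hence $\widetilde F$ is invertible, with
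$$
\|\widetilde F^{-1}\|\le2k/\omega,\qquad \|\widetilde F^{-1}-F^{-1}\|\le2k^3\varepsilon/\omega^2 .
$$
The two vectors in the skeleton formula have norm at most $\sqrt k$. Each changes by at most $\sqrt k\,\varepsilon$ when $H$ is replaced by $K$. Therefore
$$
|K^{[k]}-H^{[k]}|(x,y)\le 2k^4\varepsilon/\omega^2+2k^2\varepsilon/\omega\le4k^4\varepsilon/\omega^2 .
$$

Every minor of $K$ of order at most $k+1$ at increasing nodes is nonnegative. To see this, subtract from each row the next row and from each column the next column. The result is a determinant of the form (2).

In particular, $\det\widetilde F>0$. In the enlarged matrix for $K$, moving the last column to the front puts all nodes in increasing order and multiplies the determinant by $(-1)^k$. By (S4), $(-1)^k(K-K^{[k]})(x,y)\ge0$. Combining this with the previous display proves the lemma. ∎

The lemma uses only the order of the coordinates, so it holds on any increasing time scales.

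### S2.2 Accuracy of the skeleton beyond its nodes

Fix $(a,b)\in\Omega$ and put $q=196^{-4}$. Choose $\ell>0$ so small that the following two properties hold.

- The box $B=[a-2\ell,a+2\ell]\times[b-2\ell,b+2\ell]$ lies in $\Omega$.
- $H$ extends holomorphically, with $|H|\le2$, to a neighborhood of the closed polydisc $\mathcal D$ of radius $2\ell/q$ about $(a,b)$.

Cauchy's estimate on complex lines through $(a,b)$ gives the following fact. If $E$ is holomorphic near $\mathcal D$, and $E_N$ is its Taylor polynomial at $(a,b)$ of total degree less than $N$, then
$$
\sup_B|E-E_N|\le2q^N\sup_{\mathcal D}|E|. \tag{S5}
$$

Let $I=[a-2\ell,a-\ell]$ and $J=[b+\ell,b+2\ell]$. Let $\omega_k$ be the uniform distance on $I\times J$ from $H$ to the set of functions of the form $\sum_{i=1}^ku_i(x)v_i(y)$. The sequence $\omega_k$ is nonincreasing, and $0<\omega_0\le1$. A polynomial of total degree less than $k$ has the stated form, so (S5) gives
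$$
\omega_k\le4q^k. \tag{S6}
$$
Let $V_k$ be the maximum of $|\det[H(x_i,y_j)]|$ over $k$ nodes in $I$ and $k$ nodes in $J$, with $V_0=1$.

**Lemma S2.** *For all $k\ge0$,*
$$
V_{k+1}\le(k+1)^2\omega_kV_k. \tag{S7}
$$
*If $k\ge1$ and $\omega_{k-1}>0$, then $V_k>0$, and nodes attaining $V_k$ satisfy*
$$
\max_{i,j}|(F^{-1})_{ij}|\le\frac1{\omega_{k-1}},\qquad \sup_{I\times J}|H-H^{[k]}|\le(k+1)^2\omega_k,\qquad \sup_B|H-H^{[k]}|\le28k^2\omega_{k-1}^{1/2}.
$$

All but the last bound belong to the known maximal-volume principle. The last bound holds on the larger box $B$, which is what allows extrapolation.

*Proof.* For (S7), assume $V_{k+1}>0$ and let $F'$ be a matrix attaining it. By Cramer's rule, the entries of $F'^{-1}$ are at most $V_k/V_{k+1}$ in modulus. For any $\omega'>\omega_k$ there is a matrix $R$ of rank at most $k$ within $\omega'$ of $F'$ entrywise. Choose $v\ne0$ with $Rv=0$. Then $v=F'^{-1}(F'-R)v$, and taking maximum norms gives $1\le(k+1)^2\omega'V_k/V_{k+1}$. This proves (S7).

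If $V_j>0$ and the nodes attain $V_j$, then (S4) gives
$$
\omega_j\le\sup_{I\times J}|H-H^{[j]}|\le V_{j+1}/V_j,
$$
where $H^{[0]}=0$. Put $\omega=\omega_{k-1}>0$. By induction, $V_1,\dots,V_k$ are positive. Cramer's rule bounds the entries of $F^{-1}$ by $V_{k-1}/V_k\le1/\omega$. The display with $j=k$, together with (S7), gives the bound on $I\times J$.

For the last bound, let $E=H-H^{[k]}$. It is holomorphic near $\mathcal D$, and on $\mathcal D$ we have $|E|\le2+4k^2/\omega\le6k^2/\omega$. Let $N$ be the least positive integer with $q^N\le\omega^2$. By (S5), $|E-E_N|\le12k^2\omega$ on $B$. Since $|E|\le4k^2\omega$ on $I\times J$, we have $|E_N|\le16k^2\omega$ there.

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $14^j$ on $[-7,7]$. Applying this in each variable gives
$$
\sup_B|E_N|\le196^{N-1}\cdot16k^2\omega .
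$$
Finally, $q^{N-1}\ge\omega^2$ implies $196^{N-1}\le\omega^{-1/2}$. Thus $\sup_B|E|\le16k^2\omega^{1/2}+12k^2\omega\le28k^2\omega^{1/2}$. ∎

### S2.3 The local step

**Lemma S3.** *Let $|x-a|<\ell$ and $|y-b|<\ell$. Suppose that $|K-H|\le\varepsilon$ on $(I\times J)\cup(\{x\}\times J)\cup(I\times\{y\})$, and let $k\ge1$.*

*(a) If $\omega_k>0$ and $Q$ is TP$_{k+2}$, then*
$$
|K-H|(x,y)\le28(k+1)^2\omega_{k-1}^{1/2}+4(k+1)^4\varepsilon/\omega_k^2 .
$$

*(b) If $\omega_k=0<\omega_{k-1}$ and $Q$ is TP$_{k+1}$, then $|K-H|(x,y)\le c\varepsilon$, where $c$ depends only on $H$, $I$ and $J$.*

*Proof.* For (a), apply Lemmas S1 and S2 once with $k$ nodes and once with $k+1$ nodes. The two inequalities have opposite signs.

For (b), Lemma S2 gives $H=H^{[k]}$ on $I\times J$, and hence on $(0,1)^2$ by analyticity. Thus
$$
H(\cdot,y)=\sum_{j=1}^kc_j(y)h_j,\qquad h_j=H(\cdot,y_j),
$$
with bounded coefficients $c_j(y)$.

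The functions $1,h_1,\dots,h_k$ are linearly independent on $I$. Indeed, a combination of the $h_j$ that is constant on $I$ is constant on $(0,1)$. The constant is zero because $0\le h_j(u)\le1-u$. The combination is then trivial because $F$ is invertible.

There are therefore points $u_0<\dots<u_k$ in $I$ at which these $k+1$ functions interpolate arbitrary values. Dropping the constant term of an interpolant and rescaling, we obtain $g=\sum_jb_jh_j$ and $c_1>0$ such that
$$
\sup_{(0,1)}|g|\le\tfrac14,\qquad g(u_{i-1})-g(u_i)=(-1)^{k-i}c_1\quad(1\le i\le k).
$$

Put $\Delta=(K-H)(x,y)$, so that $|\Delta|\le1$, and define
$$
\psi=K(\cdot,y)-\sum_j\{c_j(y)-\Delta b_j\}K(\cdot,y_j).
$$
Then $\psi(u_i)=\Delta g(u_i)+O(\varepsilon)$ and $\psi(x)=\Delta\{1+g(x)\}+O(\varepsilon)$. The implied constants depend only on $H$, $I$ and $J$. If $|\Delta|>c\varepsilon$ for a sufficiently large $c$, then the $k+2$ numbers
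$$
\psi(u_0)-\psi(u_1),\ \dots,\ \psi(u_{k-1})-\psi(u_k),\quad \psi(u_k)-\psi(x),\quad \psi(x)
$$
strictly alternate in sign.

These numbers form a vector $\mathbf Mv$ with $v\in\mathbb R^{k+1}$, where $\mathbf M$ is a $(k+2)\times(k+1)$ matrix of $Q$-probabilities of cells. The row intervals are consecutive, with left endpoints $u_0,\dots,u_k,x$. The column intervals are consecutive, with left endpoints $y,y_1,\dots,y_k$. The last interval on each axis extends to time $\infty$.

All minors of $\mathbf M$ are nonnegative by (2). For such a matrix, $\mathbf Mv$ has no more sign changes than $v$; this is the variation-diminishing theorem (Karlin, 1968, Chapter 5, §1). So there are at most $k$ sign changes, whereas strict alternation gives $k+1$. Hence $|\Delta|\le c\varepsilon$. ∎

### S2.4 Moving the boundary

It suffices to take TP$_{r_n}$ laws $Q_n$ with $r_n\to\infty$ and $\|Q_n-P\|_W\to0$, and to prove that $S^{Q_n}\to S$ uniformly on $[0,\xi]^2$.

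Call a point of $(0,\xi)^2$, or its image in $\Omega$, *good* if the convergence is uniform on a neighborhood of it. The good set is open and contains $\{t<d\}$. Convergence is uniform on its compact subsets.

*Step 1. If all points $(x,y)\ne(a,b)$ of $\Omega$ with $x\le a$ and $y\ge b$ are good, then $(a,b)$ is good.*

Choose $\ell$, $I$ and $J$ as in Section S2.2. The compact set $(I\times J)\cup(\{a\}\times J)\cup(I\times\{b\})$ consists of good points. For some $\ell'\in(0,\ell)$, so does
$$
(I\times J)\ \cup\ ([a-\ell',a+\ell']\times J)\ \cup\ (I\times[b-\ell',b+\ell']).
$$
Lemma S3 therefore applies throughout the box $|x-a|,|y-b|\le\ell'$, with a common $\varepsilon=\varepsilon_n\to0$. If some $\omega_k$ vanishes, part (b) gives uniform convergence on that box. Otherwise, part (a) bounds the limit superior of the uniform error by $28(k+1)^2\omega_{k-1}^{1/2}$ for every $k$. This bound tends to zero by (S6).

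*Step 2. Every point is good.*

We return to time coordinates. Suppose that $(t^*,d^*)$ is not good, so that $d^*\le t^*$. Let $\mathcal J=[d^*/2,(t^*+\xi)/2]$. Let $\phi$ be the continuous function that is the identity outside $\mathcal J$, has $\phi(d^*)=t^*$, and is linear on each side of $d^*$ in $\mathcal J$. For $s\in[0,1]$, put
$$
\phi_s(d)=(1-s)d+s\phi(d).
$$
Each $\phi_s$ is a strictly increasing map of $(0,\xi)$ onto itself.

The set of $(s,d)\in[0,1]\times\mathcal J$ for which $(\phi_s(d),d)$ is not good is compact and nonempty. Choose $(s,d_0)$ in this set with $s$ minimal.

Every point with $t<\phi_s(d)$ is good. Either $t<d$, or else $d\in\mathcal J$ and $t=\phi_{s'}(d)$ for some $s'<s$. Since $\phi_s$ is strictly increasing, the point $(\phi_s(d_0),d_0)$ satisfies the hypothesis of Step 1. It is therefore good, a contradiction.

*Step 3. The edges.*

Fix $\eta\in(0,\xi/2)$. For $(t,d)\in[0,\xi]^2$, the point $(t\wedge(\xi-\eta),\,d\vee\eta)$ lies in $W\cup[\eta,\xi-\eta]^2$, where the convergence is uniform. Moving to that point changes $S^Q$ by at most
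$$
Q(D\le\eta)+Q(\xi-\eta<T\le\xi).
$$
The first term is $1-S^Q(0,\eta)$, which is determined by the wedge. For the second, apply (2) with rows $(0,\xi-\eta]<(\xi-\eta,\xi]$ and columns $(0,\xi]<(\xi,\infty]$. This gives
$$
Q(\xi-\eta<T\le\xi)\;Q(T\le\xi-\eta,\ D>\xi)\ \le\ Q(\xi-\eta<T\le\xi,\ D>\xi).
$$
The two probabilities involving $D>\xi$ are determined by the wedge. Moreover, $P(T\le\xi/2,D>\xi)>0$, because the analytic density of $\mathbb C$ is positive almost everywhere.

For $Q=Q_n$, the limit superior of the change is thus at most
$$
P(D\le\eta)+\frac{P(\xi-\eta<T\le\xi)}{P(T\le\xi/2,\ D>\xi)}.
$$
The same bound holds for $Q=P$, and it tends to zero with $\eta$ by (A2). This completes the proof. ∎

## S3 Proof of Theorem 3

Below, $c$ denotes a positive constant that does not depend on $k$ or $Q$ and may change from line to line.

### S3.1 Part (a)

We first show that for each of the four families, and each rectangle $I\times J$ of Section S2.2,
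$$
\omega_k>0\ \text{ for all }k,\qquad \log(1/\omega_{k+1})=O\{\log(1/\omega_{k-1})\}\quad(k\to\infty). \tag{S8}
$$
Iterating (S7) gives $V_{2k}\le\{(2k)!\}^2\omega_k^k$, so
$$
\log(1/\omega_k)\le k^{-1}\log(1/V_{2k})+4\log(2k). \tag{S9}
$$
Both $V_k$ and $\omega_k$ are unchanged by reparametrizing the axes. In each case below we use nodes $x_i=x_0+(i-1)h$ and $y_j=y_0+(j-1)h$. Here $(x_0,y_0)$ is the lower left corner of the reparametrized rectangle, and $kh\le1$ is a fixed number no larger than its sides.

*Frailty families.* In the coordinates $x=\zeta(S_T(t))$ and $y=\zeta(S_D(d))$, we have $H=\int e^{-w(x+y)}\mu(\mathrm dw)$. The gamma, logarithmic and positive stable distributions all satisfy
$$
\mu\{[2j,2j+1)\}\ge e^{-cj},\qquad j\ge1. \tag{S10}
$$
The Cauchy–Binet and Vandermonde formulas give
$$
\det[H(x_i,y_j)]=\int_{w_1<\dots<w_k}e^{-(x_0+y_0)\sum_j w_j}\prod_{i<j}(e^{-hw_i}-e^{-hw_j})^2\prod_j\mu(\mathrm dw_j).
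$$
Restrict the integral to $w_j\in[2j,2j+1)$. There we have $e^{-hw_i}-e^{-hw_j}\ge e^{-3}h(j-i)$ for $i<j$. Also,
$$
\prod_{i<j}\frac{j-i}{k}=\prod_{j<k}\frac{j!}{k^j}\ge e^{-k^2}.
$$
Hence $V_k\ge e^{-ck^2}$. By (S6) and (S9), $\log(1/\omega_k)$ is of exact order $k$, which gives (S8).

*Gaussian family.* On the probit scale, $H$ is the survival function of a bivariate normal density $\varphi$. It differs from $\int_0^x\int_0^y\varphi$ by a function of $x$ plus a function of $y$. This double integral is entire, and it is bounded by $e^{cR^2}$ on the polydisc of radius $R\ge1$. Cauchy's estimate with $R=\sqrt k$ gives
$$
\omega_{k+2}\le e^{ck}k^{-k/2}\qquad\text{for large }k.
$$

For a lower bound, difference the rows and columns as in Lemma S1. This writes $\det[H(x_i,y_j)]$ as the integral of $\det[\varphi(s_i,s_j')]\ge0$, with each $s_i$ and $s'_j$ ranging over its own cell. Restrict to $s_i\in(x_i,x_i+h/2)$ and $s'_j\in(y_j,y_j+h/2)$. Write
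$$
\varphi(s,s')=g_1(s)g_2(s')e^{\theta(s-x_0)(s'-y_0)},
$$
where $\theta>0$ and $g_1,g_2$ are positive and continuous.

Expand the exponential in its power series and apply the Cauchy–Binet formula. Every term is nonnegative. The term with powers $0,\dots,k-1$ gives
$$
\det[\varphi(s_i,s'_j)]\ge e^{-ck}(h/2)^{k(k-1)}\prod_{j<k}\theta^j/j! .
$$
Thus $V_k\ge e^{-ck^2\log k}$ for $k\ge2$. By (S9), $\log(1/\omega_k)$ is of exact order $k\log k$, which again gives (S8).

*Propagation.* In Lemma S3(a), for small $\varepsilon>0$, choose the largest $k$ with $\omega_k\ge\varepsilon^{1/4}$. By (S6), $k=O\{\log(1/\varepsilon)\}$. Since $\omega_{k+1}<\varepsilon^{1/4}$, (S8) gives $\omega_{k-1}\le\varepsilon^{\sigma_1}$ for some $\sigma_1>0$. The bound of the lemma is then at most $c\varepsilon^{\sigma_2}$ for some $\sigma_2>0$. After enlarging $c$, this holds for all $\varepsilon\ge0$.

Now call a point good if, for some $c$ and $\sigma$, the inequality $|S^Q-S|\le c\|Q-P\|_W^\sigma$ holds on a neighborhood of it for all TP$_\infty$ laws $Q$. On a compact set of good points, one pair $(c,\sigma)$ suffices. The bound just obtained proves Step 1 of Section S2.4 for this definition, and Step 2 is unchanged. The region in part (a) lies in $W\cup[\eta,\xi-\eta]^2$, so the claim follows.

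For a polynomial copula, some $\omega_k$ vanishes on every rectangle. Lemma S3(b) then gives the same argument with $\sigma=1$ throughout. ∎

### S3.2 Part (b)

Use the frailty coordinates of Section S3.1, and write $\varepsilon=\|Q-P\|_W$. The gamma and logarithmic distributions satisfy $\int e^{bw}\mu(\mathrm dw)<\infty$ for some $b>0$. In particular, $\zeta(u)$ is of exact order $1-u$ near $u=1$.

By the condition on the marginals, there are $c_0\in(0,1]$ and $y_0\in(0,\min(1,b/6)]$ with the following property. For every $y\in(0,y_0]$, the rectangle $[0,c_0y]\times[y,2y_0]$ lies in the image of $W$.

For an integer $N\ge1$, let $y=2^{-N}y_0$. For $k\in\{N,N+1\}$, take
$$
h=c_0y/k,\qquad x_i=(i-1)h,\qquad y_j=y_0+(j-1)h .
$$
Let $x$ correspond to a time $t\le\xi-\eta$. If $x\le c_0y$, then $(x,y)$ is in the wedge and $|K-H|(x,y)\le\varepsilon$. So assume $x>c_0y>x_k$. The points $(x_i,y)$ and $(x_i,y_j)$ lie in the wedge, and part (a) covers the points $(x,y_j)$. At all these points, $|K-H|\le c\varepsilon^\sigma$, with $c$ and $\sigma$ not depending on $N$.

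*The skeleton error.* Let $\nu(\mathrm dw)=e^{-y_0w}\mu(\mathrm dw)$. Then $F$ is the Gram matrix in $L^2(\nu)$ of $1,z,\dots,z^{k-1}$, where $z=e^{-hw}$. Let $\Pi$ be the orthogonal projection onto their span, and put $s=y_0-y$. Then
$$
(H-H^{[k]})(x,y)=\big\langle e^{-xw},(1-\Pi)e^{sw}\big\rangle_\nu .
$$
Expand $e^{sw}=z^{-s/h}$ about $z=1$ to degree $k-1$. Since $s+kh\le y_0$ and $1-z\le hw$, the Lagrange remainder is at most
$$
\frac{(s/h+k)^k}{k!}\,e^{(s+kh)w}(hw)^k\le\frac{(y_0w)^k}{k!}e^{y_0w}\le2^{-k}e^{3y_0w}.
$$
Since $6y_0\le b$, the Cauchy–Schwarz inequality gives $|H-H^{[k]}|(x,y)\le c2^{-k}$.

*The inverse of $F$.* Let $p$ be the polynomial with coefficient vector $v\in\mathbb R^k$, so that $v^{\mathsf T}Fv=\int p(e^{-hw})^2\nu(\mathrm dw)$. By (S10), each interval $[2j,2j+1)$ with $j\le k$ contains a point $w_j$ such that
$$
p(e^{-hw_j})^2\le e^{ck}\,v^{\mathsf T}Fv .
$$
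The $k$ numbers $e^{-hw_j}$ lie in $(0,1)$ and are at least $e^{-3}h$ apart. Lagrange interpolation gives
$$
\|v\|_1\le k(2e^3/h)^{k-1}\max_j|p(e^{-hw_j})|.
$$
Since $1/h\le e^{ck}$, we obtain $\|F^{-1}\|\le e^{ck^2}$.

Lemma S1, applied with both values of $k$, now gives
$$
|K-H|(x,y)\le c2^{-N}+e^{cN^2}\varepsilon^\sigma .
$$
Replacing $y$ by $0$ changes $H$ by at most $1-H(0,y)\le cy$, and changes $K$ by at most $cy+\varepsilon$. The same bound therefore holds for $|S_T^Q(t)-S_T(t)|$, with a larger $c$.

For small $\varepsilon>0$, take $N=\lfloor c'\sqrt{\log(1/\varepsilon)}\rfloor$, with $c'$ so small that $e^{cN^2}\le\varepsilon^{-\sigma/2}$. This gives the stated rate. Larger values of $\varepsilon$ are covered by enlarging the constant, and $\varepsilon=0$ by letting $N\to\infty$. ∎

## S4 Proof of Proposition 1

(a) We use the following criterion (Karlin, 1968, Chapter 2, Theorem 2.6). Let $g$ be a smooth kernel on a product of open intervals. If $\det[\partial_1^i\partial_2^jg]_{i,j=0}^{k-1}>0$ everywhere for all $k\le r$, then all minors of $g$ of order at most $r$ at increasing nodes are positive.

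For the bivariate normal density $\varphi$, this determinant equals $\varphi^k\prod_{j<k}j!\,\theta^j>0$, where $\theta=\alpha/(1-\alpha^2)$. Choose nonzero smooth functions $u$ and $v$ with $\int u=0$ and $v\ge0$. Choose them so that $u(x)v(y)$ is supported in a compact rectangle inside the probit image of $\{0<d<t<\xi\}$.

For small $\epsilon>0$, the density $\varphi+\epsilon uv$ still meets the criterion. Transform it back to the time scale. The perturbation moves mass only in the $t$ direction and only within $\{t>d\}$, so the observed data keep their distribution. It changes $S_T$ because $\int v>0$.

(b) The kernel $1(t<w)$ has nonnegative minors of all orders. This covers the second density. The first equals $4\int 1(t<w)1(d<w)e^{-2w}\,\mathrm dw$, so the Cauchy–Binet formula covers it too.

Both densities equal $2e^{-2d}$ for $t\le d$, and both integrate to $e^{-2d}$ over $t>d$. They therefore generate the same observed data. For $t<1/2$, the marginal densities of $T$ are $(1+2t)e^{-2t}$ and $1$, which differ. ∎

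## S5 Proof of Theorem 4

(a) Fix a stratum and omit its index. Let
$$
Y(t,d)=\mathbb P(X>t,C>d),\qquad N(d)=\mathbb P(C\le d,\delta_D=1),
$$
with empirical versions $\widehat Y$ and $\widehat N$.

Represent $X$ and $C$ as quantile transforms of uniform variables, and bracket each quadrant on the regular $n\times n$ grid. Hoeffding's inequality gives
$$
\mathbb P\big(\sup|\widehat Y-Y|>u+2/n\big)\le2n^2e^{-2nu^2}.
$$
The inequality of Massart (1990) gives $\mathbb P(\sup|\widehat N-N|>u)\le2e^{-2nu^2}$. Hence, with probability at least $1-\gamma/|\mathcal Z|$, both suprema are at most the quantity in braces in the definition of $r_z$.

Work on this event and put $q=r_z/6$. If $q>1/2$, then $\sup_W|\widehat S-S|\le r_z$ trivially, so assume $q\le1/2$. The ratio in (1) is then estimated to within $2q$.

Write $Y_-(s)=Y(0,s-)$. By (A1) and the continuity of $S_D$, we have $S_D=e^{-\Lambda}$ with $\Lambda=\int\mathrm dN/Y_-$. Therefore
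$$
|\widehat\Lambda-\Lambda|\le\Big|\int\frac{\mathrm d(\widehat N-N)}{\widehat Y_-}\Big|+\int\frac{|Y_--\widehat Y_-|}{\widehat Y_-}\,\mathrm d\Lambda\le q(2+\Lambda).
$$
The bound on the first term uses the monotonicity of $1/\widehat Y_-$.

With $\Lambda_*=\min(\Lambda,\widehat\Lambda)$, this implies $|\widehat\Lambda-\Lambda|\le2q(2+\Lambda_*)$. Thus
$$
|e^{-\widehat\Lambda}-e^{-\Lambda}|\le2q(2+\Lambda_*)e^{-\Lambda_*}\le4q .
$$
It follows that $\sup_W|\widehat S-S|\le6q=r_z$. A union bound over strata proves the coverage statement. On the coverage event, a true hypothesis is satisfied by $(P_z)_z\in\prod_z\mathcal R_z$, so it is not rejected.

(b) By (A1), $r_z=O_p\{(\log n/n)^{1/2}\}$. The argument of part (a) with $\gamma=1/n$ shows that $\sup_W|\widehat S_z-S^{P_z}|$ is of the same order. Since $P_z$ is a candidate in the minimization that defines $\widehat Q_z$, the triangle inequality gives
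$$
\sup_{Q\in\mathcal R_z\cup\{\widehat Q_z\}}\|Q-P_z\|_W=O_p\{(\log n/n)^{1/2}\}. \tag{S11}
$$
Theorem 2 now gives the uniform convergence.

The formulas for $\widehat{\boldsymbol\beta}_T$ and $\widehat R_T$ return the model parameters when applied to marginals that satisfy $\mathcal H_T$ and are near the truth. These formulas are continuous at the true marginals, because $0<S_T(\xi\mid z)<S_T(t_0\mid z)<1$. This proves consistency.

The same continuity shows that if laws satisfying $\mathcal H_T$ converge uniformly to the truth on $[0,\xi]^2$, then their parameters converge and the truth satisfies $\mathcal H_T$. The corresponding statement holds for $\mathcal H_{\mathbb C}$. To see this, pass to a subsequence along which each $\alpha_z$ converges, and use that copulas are 1-Lipschitz in each argument.

A false hypothesis therefore fails throughout some uniform neighborhood of the truth. That neighborhood contains $\prod_z\mathcal R_z$ with probability tending to one, and the hypothesis is then rejected.

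(c) Substitute (S11) in Theorem 3. For $\widehat{\boldsymbol\beta}_T$, take $\eta\le\xi-t_0$, and note that the estimator is a locally Lipschitz function of the values $S_T^{\widehat Q_z}(t_0)$. ∎
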